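# Large deviations of the realized Laplace transform of volatility under leverage and rough volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, He and Liu proved a large deviation principle (LDP) for the empirical realized Laplace transform of volatility. Their result is conditional on a continuous volatility path independent of the driving Brownian motion, and it requires jumps of finite variation. We prove an unconditional LDP, jointly with the occupation measure of the volatility. It allows leverage, rough, unbounded or discontinuous volatility, and price jumps of any activity. The model enters the rate function only through the support of the law of the occupation measure. In the Heston, rough Heston and rough Bergomi models, the estimation error has one and the same parameter-free rate function, whose upper branch is the Cramér transform of the arcsine law. At the function level, we give a necessary and sufficient condition for an LDP with good rate function in the uniform norm, and we express the rate as an entropic transport cost.

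## 1. Introduction

Let $X$ be an Itô semimartingale on $[0,1]$,
$$dX_t=a_t\,dt+\sigma_t\,dW_t+dJ_t,\tag{1}$$
with jump part $J$, observed at the times $t_i=i/n$. The realized Laplace transform of volatility and its empirical version (ERLTV) are
$$F(u)=\int_0^1e^{-u\sigma_t^2}dt,\qquad V_n(u)=\frac1n\sum_{i=1}^n\cos\big(\sqrt{2nu}\,\Delta_i^nX\big),$$
where $\Delta_i^nX=X_{t_i}-X_{t_{i-1}}$. Todorov and Tauchen (2012) introduced $V_n$ and proved a central limit theorem in which $\sigma$ may depend on $W$. This dependence, the leverage effect, is present in most volatility models. We determine the exponential rate of large errors when it is allowed.

For deterministic volatility, Djellout, Guillin and Wu (1999) found the large deviations of realized variance, Djellout, Guillin and Samoura (2017) treated realized covariance, and Djellout and Jiang (2018) treated threshold estimators. Kanaya and Otsu (2012) studied realized variance with random volatility, starting from results conditional on its path. The recent results of Djellout and Yang (2026) on asynchronous data assume deterministic volatility. León and Rouault (2019) obtained LDPs for occupation measures of small increments of processes with scaling and stationarity properties.

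The closest work is Feng, He and Liu (2020). They proved the LDP for $V_n(u)$ given $\sigma$, when $\sigma$ is independent of $W$, uniformly continuous and bounded away from zero, and the jumps have activity index below one. We know of no LDP for the ERLTV with leverage.

We replace these restrictions by conditions that we verify for local volatility, Heston, rough Heston and rough Bergomi models, with any correlation in $[-1,1]$. There are two obstacles.

First, a change of measure that moves $V_n$ also moves $\sigma$. We use the fact that $V_n$ sees only the sizes of the increments. A small bias in their signs then steers $\sigma$ at an arbitrarily small exponential cost.

Second, localization is not available at the exponential scale, and arbitrarily large volatility contributes to the rate. We therefore add the point $\sigma=\infty$, and freeze the volatility only on a final part of each sampling interval, of length proportional to $1/(n\sigma^2)$.

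Several ingredients come from elsewhere. For independent $\sigma$, the role of the support is familiar from LDPs for mixtures (Dinwoodie and Zabell, 1992; Biggins, 2004). Freezing on a short final window is a device of Fournier and Printems (2010). The confinement estimate is the drift argument of Hajek (1982). Expressing Volterra forecasts through past values follows Abi Jaber, Larsson and Pulido (2019).

Section 2 gives the assumptions. Sections 3 and 4 treat fixed $u$ and the function level. Section 5 covers concrete models, and Section 6 contains the proofs. We do not consider moderate deviations or irregular sampling.

## 2. Setup

We work on $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ under the usual conditions. In (1), $\sigma$ is nonnegative, adapted and càdlàg. The jump measure $\mu$ of $X$ has compensator $\nu_t(dx)dt$, and
$$dJ_t=\int_{|x|\le1}x\,\{\mu(dt,dx)-\nu_t(dx)dt\}+\int_{|x|>1}x\,\mu(dt,dx).$$
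Omitting $n$ from the notation, put
$$Z_i=\sqrt n\,\Delta_i^nX,\quad \xi_i=\sqrt n\,\Delta_i^nW,\quad s_i=\sigma_{t_{i-1}},\quad \omega_i=\sup_{t_{i-1}\le t\le t_i}\frac{|\sigma_t-s_i|}{1+s_i}.$$
The letter $\xi$ denotes a standard normal variable.

Events $A_n$ are *negligible* if $n^{-1}\log\mathbb P(A_n)\to-\infty$. A nonnegative array $(\zeta_i)_{i\le n}$ is negligible if the events $\{n^{-1}\sum_i(\zeta_i\wedge1)>\delta\}$ are negligible for every $\delta>0$.

**Assumption 1.** For $\delta\in(0,1]$ there are deterministic functions $G_\delta\ge0$ and constants $c_\delta\ge0$, with $\|G_\delta\|_{L^1}+c_\delta\to0$ as $\delta\downarrow0$, such that
$$\delta|a_t|+\int(x^2\wedge\delta)\,\nu_t(dx)\le G_\delta(t)+c_\delta\sigma_t^2 .$$

**Remark 1.** By dominated convergence, Assumption 1 holds whenever $a$ and $\nu$ are deterministic. This covers the setting of Feng, He and Liu, whose proof uses independent increments. It also holds if $|a_t|\le c(1+\sigma_t^2)$ and $\nu_t\le(1+\sigma_t^2)\bar\nu$ for an arbitrary Lévy measure $\bar\nu$. Local boundedness would not suffice: if $\sigma=1$, $J=0$ and $a$ is an $\mathcal F_0$-measurable Cauchy variable, then $\mathbb P(V_n(u)\le0)$ decays only polynomially.

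**Assumption 2.** The array $(\omega_i)$ is negligible.

These two assumptions give the upper bounds. For the lower bounds, write
$$\operatorname{dist}(v,v')=\int_0^1(|v_t-v'_t|\wedge1)\,dt,$$
and let $\|\cdot\|_\alpha$ be the $\alpha$-Hölder seminorm on $[0,1]$. Matrices carry the Frobenius norm.

Call a deterministic càdlàg path $v\ge0$ *attainable* if there are $C>0$ and $\alpha\in(0,1/2)$ with the following property. For every $\varepsilon>0$ there exist a filtration $(\mathcal H_t)$ in $\mathcal F$, an $(\mathcal H_t)$-Brownian motion $B$ with first coordinate $W$, an event $A\in\mathcal H_0$ of positive probability, a number $\eta>0$, and a vector-valued $(\mathcal H_t)$-Itô process $U_t=\int_0^t\beta_rdr+\int_0^t\Gamma_rdB_r$ such that:

- $\beta$ and $\Gamma$ are bounded, $\Gamma\Gamma^\top\ge C^{-1}\mathrm{Id}$, and $|\Gamma_t-\Gamma_{t'}|\le\varepsilon$ whenever $|t-t'|\le\eta$;
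- $\operatorname{dist}(\sigma,v)\le\varepsilon$ on $A\cap\{\|U\|_\alpha\le\eta\}$.

In words, $\sigma$ is close to $v$ when some elliptic factor stays in a small tube. The condition does not involve $n$.

Let $\mathcal P(\Sigma)$ be the space of probability measures on $\Sigma$ with the weak topology. The space $\mathcal P=\mathcal P([0,\infty])$ is compact. The occupation measure of a path $v$ is $\rho_v=\int_0^1\delta_{v_t}dt\in\mathcal P$. Put
$$\Pi=\rho_\sigma,\qquad \mathcal S=\text{the support in }\mathcal P\text{ of the law of }\Pi .$$

**Assumption 3.** Almost surely, $\Pi$ lies in the closure of $\{\rho_v: v\text{ attainable}\}$.

A sequence $(\zeta_n)$ satisfies the LDP with a lower semicontinuous rate function $I$ if, for all Borel sets $O$,
$$-\inf_{O^\circ}I\le\liminf_n\tfrac1n\log\mathbb P(\zeta_n\in O)\le\limsup_n\tfrac1n\log\mathbb P(\zeta_n\in O)\le-\inf_{\bar O}I .$$
The rate function is good if its level sets are compact. All LDPs below are under the unconditional probability $\mathbb P$.

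## 3. Large deviations of $V_n(u)$: fixed $u$

Fix $u_1,\dots,u_k>0$. For $\lambda\in\mathbb R^k$ let
$$\ell(s,\lambda)=\log\mathbb E\exp\Big\{\sum_{j=1}^k\lambda_j\cos(\sqrt{2u_j}\,s\xi)\Big\},\qquad \ell(\infty,\lambda)=\lim_{s\to\infty}\ell(s,\lambda).$$
The limit exists, as shown in Section 6. For $\rho\in\mathcal P$ define
$$\Lambda_\rho(\lambda)=\int\ell(s,\lambda)\,\rho(ds),\qquad I_\rho(x)=\sup_{\lambda\in\mathbb R^k}\{\lambda\cdot x-\Lambda_\rho(\lambda)\}.\tag{2}$$

**Theorem 1.** *Under Assumptions 1–3, $(\Pi,V_n(u_1),\dots,V_n(u_k))$ satisfies the LDP on $\mathcal P\times\mathbb R^k$ with the good rate function*
$$I(\rho,x)=\begin{cases}I_\rho(x),&\rho\in\mathcal S,\\ +\infty,&\rho\notin\mathcal S.\end{cases}$$
*The upper bound needs only Assumptions 1 and 2.*

**Remark 2.** If $\sigma$ is deterministic, Assumptions 2 and 3 hold and $\mathcal S=\{\Pi\}$ (Theorem 4). The case $k=1$ then gives Theorem 1 of Feng, He and Liu, now for every càdlàg $\sigma\ge0$ and jumps of any activity.

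For $k=1$ and $\rho(\{0\})=0$, the rate $I_\rho$ is finite on all of $(-1,1)$, because $\Lambda_\rho'(\lambda)\to\pm1$ as $\lambda\to\pm\infty$.

**Remark 3.** Assumption 3 cannot be omitted. Let $A$ be the event that $\sum_{i\le n/2}\cos(\sqrt{2u}\,\xi_i)\ge0$ for all $n\ge n_0$. By Hoeffding's inequality, $\mathbb P(A)>0$ for large $n_0$. Take $\sigma_t=1+1_A1_{\{t\ge1/2\}}$ and $X=\int\sigma\,dW$. Assumptions 1 and 2 hold, but $V_n(u)\ge-1/2-1/n$ on $A$ for $n\ge n_0$. Hence the lower bound fails at $\rho=(\delta_1+\delta_2)/2$, $x=-3/4$.

When $\sigma$ is random, the quantity of statistical interest is the error $\mathcal E_n(u)=V_n(u)-F(u)$. Define
$$\Theta(\lambda)=\sup_{s\ge0}\log\mathbb E\exp\big\{\lambda(\cos(s\xi)-e^{-s^2/2})\big\},\qquad \Theta^*(x)=\sup_{\lambda\in\mathbb R}\{\lambda x-\Theta(\lambda)\}.$$
These functions involve neither $u$ nor the model.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $k=1$, $u>0$.*

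*1) For $x>0$, $\limsup_n n^{-1}\log\mathbb P(\pm\mathcal E_n(u)\ge x)\le-\Theta^*(\pm x)$.*

*2) Suppose that Assumption 3 holds and $\mathcal S=\mathcal P(\Sigma)$ for a closed set $\Sigma\subset[0,\infty]$. Then $\mathcal E_n(u)$ satisfies the LDP with the good rate function*
$$x\mapsto\sup_\lambda\Big\{\lambda x-\max_{s\in\Sigma}\big[\ell(s,\lambda)-\lambda e^{-us^2}\big]\Big\}.$$
*If $\Sigma=[0,\infty]$, this function is $\Theta^*$, and*
$$\lim_n\tfrac1n\log\mathbb P(\pm\mathcal E_n(u)\ge x)=-\Theta^*(\pm x),\qquad0<x<1.\tag{3}$$

*3) Suppose that $\sup_t\mathbb E|X_t-X_0|^p<\infty$ for all $p\ge1$. Then 1) and (3) remain true, under their respective hypotheses, when $\pm\mathcal E_n(u)$ is replaced by its supremum over $u$ in a compact subinterval of $(0,\infty)$.*

Thus $\Theta^*$ is the best error exponent valid for all models satisfying Assumptions 1 and 2. Its upper branch is explicit, and underestimation is exponentially more likely than overestimation when (3) holds.

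**Proposition 1.** *The function $\Theta^*$ is finite on $(-2,1)$, vanishes at $0$, and satisfies $\Theta^*(x)\ge x^2/2$. For $0<x<1$,*
$$\Theta^*(-x)<\Theta^*(x)=\sup_{\lambda\ge0}\Big\{\lambda x-\log\Big(\frac1\pi\int_0^\pi e^{\lambda\cos y}dy\Big)\Big\}.$$

## 4. Large deviations of $V_n(\cdot)$

The function $V_n(\cdot)$ is the cosine transform of $m_n=n^{-1}\sum_i\delta_{|Z_i|}\in\mathcal P$. Let $N_s$ be the law of $s|\xi|$, with $N_\infty=\delta_\infty$. Writing $\operatorname{Ent}$ for relative entropy, define
$$\mathcal T(\rho,m)=\min\big\{\operatorname{Ent}\big(\Upsilon\,\big|\,\rho(ds)N_s(dz)\big):\ \Upsilon\in\mathcal P([0,\infty]^2)\text{ has marginals }\rho,\ m\big\}.$$
This is the cost in a Schrödinger, or entropic transport, problem (see Léonard, 2014).

**Theorem 3.** *Let Assumptions 1–3 hold.*

*1) The pair $(\Pi,m_n)$ satisfies the LDP on $\mathcal P^2$. The good rate function is $\mathcal T(\rho,m)$ for $\rho\in\mathcal S$, and $+\infty$ otherwise.*

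*2) The sequence $V_n(\cdot)$ satisfies an LDP with a good rate function on $\mathcal C([0,1];\mathbb R)$, with the uniform norm, if and only if $\rho(\{\infty\})=0$ for all $\rho\in\mathcal S$. In that case the rate function is*
$$I^\infty(\phi)=\inf\Big\{\mathcal T(\rho,m):\ \rho\in\mathcal S,\ m\in\mathcal P([0,\infty)),\ \int\cos(\sqrt{2u}\,z)\,m(dz)=\phi(u)\text{ on }[0,1]\Big\}.$$

**Remark 4.** The condition in 2) holds for bounded $\sigma$, so this contains the functional LDP stated in Theorem 3 of Feng, He and Liu. There the rate is described as a supremum of finite-dimensional rates and bounded from below. Their exponential tightness step bounds only the uniform norm, which does not give compactness. Our proof does not use that step.

## 5. Application: volatility models with leverage

Let $K(t)=t^{H-1/2}1_{\{t>0\}}$ with $H\in(0,1/2]$. Let $B$ be an $(\mathcal F_t)$-Brownian motion of any finite dimension with first coordinate $W$. Let $Y$ be any continuous adapted solution of
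$$Y_t=y_0+\int_0^tK(t-r)\{b(Y_r)\,dr+\gamma(Y_r)\,dB_r\},\tag{4}$$
where $y_0$ is constant and $b,\gamma$ are continuous with at most linear growth. Uniqueness is not required. For $H=1/2$, (4) is an ordinary stochastic differential equation.

**Theorem 4.** *Assumptions 2 and 3 hold in each of the following cases.*

*(a) $\sigma$ is deterministic. Assumption 3 holds more generally whenever $\sigma$ is independent of $W$.*

*(b) $Y$ takes values in $\mathbb R^d$, $\gamma$ is bounded, $\gamma\gamma^\top$ is everywhere invertible, and $\sigma_t=g(Y_t,L_t)$. Here $L$ is an adapted Lévy process independent of $(B,Y)$, $g\ge0$, and $\log(1+g)$ is uniformly continuous. If the range of $g(\cdot,l)$ has the same closure $\Sigma\subset[0,\infty]$ for every $l$, then $\mathcal S=\mathcal P(\Sigma)$.*

*(c) $Y$ takes values in $[0,\infty)$, $y_0>0$, $\gamma\ne0$ on $(0,\infty)$, and $\sigma=\sqrt Y$. Then $\mathcal S=\mathcal P$.*

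**Remark 5.** Case (c) contains the Heston model, with no Feller condition, and the rough Heston model of El Euch and Rosenbaum (2019). Case (b), with $L_t=t$ and exponential $g$, contains lognormal volatility and the rough Bergomi model of Bayer, Friz and Gatheral (2016). Assumption 1 allows the usual drift $-\sigma_t^2/2$. In all these models (3) holds, while no LDP with good rate function holds in the uniform norm.

Case (b) also contains the local volatility model $dX=b(X)dt+g(X)dW$, with $b$ bounded and continuous and $g$ positive, bounded and uniformly continuous. There $\Sigma=[\inf g,\sup g]$, and the functional LDP holds.

## 6. Proofs

Constants $c$ do not depend on $n$ or $i$ and may differ between occurrences. We often use the following bound. If $\zeta_i\in[0,1]$ is an adapted sequence whose conditional means given the past are at most constants $d_i$, then
$$\mathbb P\Big(\sum_i\zeta_i>\delta n\Big)\le\exp\Big\{-\theta\delta n+e^\theta\sum_id_i\Big\},\qquad\theta>0.\tag{5}$$
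This follows from $e^{\theta\zeta}\le1+e^\theta\zeta$ and Markov's inequality.

We prove Theorem 1 for a wider class of statistics. Call $h:\mathbb R\to\mathbb R^k$ *admissible* if it is even, bounded and Lipschitz, and there is a compactly supported law $P_\infty$ such that
$$\lim_{s\to\infty}\ \sup_{z\in\mathbb R}\Big|\mathbb E\,\psi(h(z+s\xi))-\int\psi\,dP_\infty\Big|=0\quad\text{for all continuous }\psi.\tag{6}$$

The function $h(z)=(\cos(\sqrt{2u_j}z))_{j\le k}$ is admissible. Indeed, if $\psi$ is a polynomial, then $\psi(h(z))$ is a finite sum $\sum_\theta a_\theta e^{\mathrm i\theta z}$. The expectation in (6) equals $\sum_\theta a_\theta e^{\mathrm i\theta z-\theta^2s^2/2}$, which converges uniformly in $z$ to the constant term. The Weierstrass and Riesz theorems give (6).

For admissible $h$ put
$$V_n^h=\frac1n\sum_ih(Z_i),\qquad \ell(s,\lambda)=\log\mathbb Ee^{\lambda\cdot h(s\xi)},\qquad \ell(\infty,\lambda)=\log\int e^{\lambda\cdot x}P_\infty(dx),$$
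and define $\Lambda_\rho$ and $I_\rho$ by (2). By (6), $\ell$ and $\nabla_\lambda\ell$ are continuous on $[0,\infty]\times\mathbb R^k$. Hence $\Lambda_\rho(\lambda)$ and $\nabla\Lambda_\rho(\lambda)$ are continuous in $\rho$.

Assumptions 1 and 2 are in force in the next three lemmas. Let $\chi(z)=z^2/(1+z^2)$.

**Lemma 1.** *Fix $M\ge1$ and $\varepsilon\in(0,1)$. There are stopping times $T_i\in[t_{i-1},t_i)$ and $\mathcal F_{t_i}$-measurable variables*
$$\tilde Z_i=z_i+g_i+e_i,\qquad\text{with }\tilde Z_i=Z_i\text{ on }\{\omega_i\le\varepsilon\},$$
*such that:*

- *$z_i$ is $\mathcal F_{T_i}$-measurable, and $g_i$ has law $N(0,(s_i\wedge M)^2)$ given $\mathcal F_{T_i}$;*
- *$z_i=0$ and $g_i=s_i\xi_i$ on $\{s_i\le M\}$;*
- *$\mathbb E[\chi(e_i)\mid\mathcal F_{t_{i-1}}]\le d_{n,i}$ for constants satisfying $\limsup_nn^{-1}\sum_id_{n,i}\le4M^2\varepsilon^2$.*

*Moreover, the array $(|Z_i-s_i\xi_i|1_{\{s_i\le M\}})$ is negligible.*

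**Proof.** Set
$$\tau_i=\inf\{t\ge t_{i-1}:|\sigma_t-s_i|>\varepsilon(1+s_i)\}\wedge t_i,\qquad T_i=t_i-n^{-1}\min(1,M^2/s_i^2).$$
The time $T_i$ is $\mathcal F_{t_{i-1}}$-measurable. On $[t_{i-1},t_i]$ let $\tilde X_t=X_{t\wedge\tau_i}+s_i(W_t-W_{t\wedge\tau_i})$, and define
$$\tilde Z_i=\sqrt n(\tilde X_{t_i}-\tilde X_{t_{i-1}}),\quad z_i=\sqrt n(\tilde X_{T_i}-\tilde X_{t_{i-1}}),\quad g_i=\sqrt n\,s_i(W_{t_i}-W_{T_i}).$$
The first two properties are immediate. The remainder $e_i$ is the increment of $\sqrt n(X-s_iW)$ over $[T_i\wedge\tau_i,\tau_i]$.

Let $\delta=n^{-1/2}$. Since $0\le\chi\le1$, $|\chi'|\le1$ and $|\chi''|\le2$, considering $x^2\le\delta$ and $x^2>\delta$ separately gives
$$|\chi(z+\sqrt nx)-\chi(z)-\sqrt nx\chi'(z)1_{\{|x|\le1\}}|\le2n(x^2\wedge\delta).$$
Also $\sqrt n|a_t|=n\delta|a_t|$. Itô's formula and Assumption 1 therefore yield
$$\mathbb E[\chi(e_i)\mid\mathcal F_{t_{i-1}}]\le n\,\mathbb E\Big[\int_{T_i\wedge\tau_i}^{\tau_i}\{(\sigma_t-s_i)^2+2G_\delta(t)+2c_\delta\sigma_t^2\}\,dt\,\Big|\,\mathcal F_{t_{i-1}}\Big].$$
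Before $\tau_i$ we have $|\sigma_t-s_i|\le\varepsilon(1+s_i)$ and $\sigma_t\le2(1+s_i)$. The choice of $T_i$ gives $n(t_i-T_i)(1+s_i)^2\le4M^2$. So we may take
$$d_{n,i}=4M^2(\varepsilon^2+8c_\delta)+2n\int_{t_{i-1}}^{t_i}G_\delta(t)\,dt .$$

Finally, $\chi(Z_i-s_i\xi_i)1_{\{s_i\le M\}}\le\chi(e_i)+1_{\{\omega_i>\varepsilon\}}$. By (5) and Assumption 2, for every $\delta'>0$,
$$\limsup_n\frac1n\log\mathbb P\Big(\sum_i\chi(Z_i-s_i\xi_i)1_{\{s_i\le M\}}>2\delta'n\Big)\le-\theta\delta'+4e^\theta M^2\varepsilon^2 .$$
Let $\varepsilon\to0$ and then $\theta\to\infty$. Since $|z|\wedge1\le\sqrt{2\chi(z)}$, the last claim follows. ∎

**Lemma 2.** *For admissible $h$ and $\lambda\in\mathbb R^k$,*
$$\limsup_n\tfrac1n\log\mathbb E\exp\{n(\lambda\cdot V_n^h-\Lambda_\Pi(\lambda))\}\le0.\tag{7}$$
*For $h(z)=\cos(\sqrt{2u}z)$ this holds uniformly for $u$ in compact subsets of $(0,\infty)$.*

**Proof.** Take $\psi(x)=e^{\lambda\cdot x}$, and let $\varsigma_M$ be the supremum over $s\ge M$ of the expression under the limit in (6). The function $\psi\circ h$ is bounded and Lipschitz, so dropping $e_i$ changes its conditional mean by at most $c\sqrt{d_{n,i}}$.

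If $s_i\le M$, the conditional mean of $\psi(h(z_i+g_i))$ is $e^{\ell(s_i,\lambda)}$. If $s_i>M$, both of these numbers are within $\varsigma_M$ of $\int\psi\,dP_\infty$. Since $\ell(\cdot,\lambda)$ is bounded,
$$\mathbb E\big[e^{\lambda\cdot h(\tilde Z_i)-\ell(s_i,\lambda)}\mid\mathcal F_{t_{i-1}}\big]\le\exp\{c(\varsigma_M+\sqrt{d_{n,i}})\},$$
with $c$ independent of $M$ and $\varepsilon$. Iterating and using the Cauchy–Schwarz inequality,
$$\limsup_n\frac1n\log\mathbb E\exp\Big\{\sum_i[\lambda\cdot h(\tilde Z_i)-\ell(s_i,\lambda)]\Big\}\le c(\varsigma_M+2M\varepsilon).\tag{8}$$

On the $i$th interval, $|(1+\sigma_t)^{-1}-(1+s_i)^{-1}|\le\omega_i$. Let $w$ be the bounded modulus of continuity of $\ell(s,\lambda)$ as a function of $(1+s)^{-1}$. The exponents in (7) and (8) differ by at most
$$\sum_i\{c1_{\{\omega_i>\varepsilon\}}+w(\omega_i)\}.$$
For any $\delta>0$, this is at most $\delta n$ outside a negligible event. The exponent in (7) is at most $cn$, so that event does not contribute. Let $\delta,\varepsilon\to0$ and then $M\to\infty$.

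For the cosines, $c$, $\varsigma_M$ and $w$ can be chosen uniformly for $u$ in a compact subset of $(0,\infty)$. ∎

**Lemma 3.** *Let $h$ be admissible, $v$ attainable, $\lambda\in\mathbb R^k$ and $x=\nabla\Lambda_{\rho_v}(\lambda)$. For every neighbourhood $O$ of $(\rho_v,x)$,*
$$\liminf_n\tfrac1n\log\mathbb P((\Pi,V_n^h)\in O)\ge-\{\lambda\cdot x-\Lambda_{\rho_v}(\lambda)\}.$$

**Proof.** *Step 1: change of measure.* Fix $\kappa\in(0,1)$. Take $(\mathcal H_t),B,A,\eta,U$ from the definition of attainability, for a small $\varepsilon$ to be chosen. Put
$$v_i=v_{t_{i-1}},\qquad \Xi_i=\sqrt n\,\Delta_i^nB,\qquad \hat U_i=\sqrt n\,U_{t_i}.$$
Let $\mathbf n_i=\hat U_{i-1}/|\hat U_{i-1}|$, or a fixed unit vector if $\hat U_{i-1}=0$. Define
$$f_i=e^{\lambda\cdot h(v_i\xi_i)-\ell(v_i,\lambda)},\qquad D_i=f_i\,\big\{1-\kappa\operatorname{sgn}(\mathbf n_i\cdot\Gamma_{t_{i-1}}\Xi_i)\big\}.$$
We have $c_0^{-1}\le f_i\le c_0$ with $c_0=e^{2|\lambda|\|h\|_\infty}$.

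As functions of $\Xi_i$, the factor $f_i$ is even and the sign is odd. Hence $\mathbb E[D_i\mid\mathcal H_{t_{i-1}}]=1$, and
$$d\mathbb Q_n=\frac{1_A}{\mathbb P(A)}\prod_{i=1}^nD_i\ d\mathbb P$$
is a probability measure. By the same symmetry, the variables $|\xi_i|$ are independent under $\mathbb Q_n$, with densities $f_i$ relative to their laws under $\mathbb P$.

Let $\mathbb E_i^{\mathbb Q}$ denote $\mathbb Q_n$-expectation given $\mathcal H_{t_{i-1}}$. For nonnegative $\mathcal H_{t_i}$-measurable $\zeta$,
$$\mathbb E_i^{\mathbb Q}\zeta=\mathbb E[D_i\zeta\mid\mathcal H_{t_{i-1}}]\le2c_0\,\mathbb E[\zeta\mid\mathcal H_{t_{i-1}}].\tag{9}$$

*Step 2: the signs confine $U$.* Write $\Delta_i=\hat U_i-\hat U_{i-1}$. For $n\ge1/\eta$, the Itô isometry and (9) give
$$\mathbb E_i^{\mathbb Q}|\Delta_i-\Gamma_{t_{i-1}}\Xi_i|\le2c_0(\varepsilon+\|\beta\|_\infty n^{-1/2}).$$
By symmetry and ellipticity,
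$$\mathbb E_i^{\mathbb Q}[\mathbf n_i\cdot\Gamma_{t_{i-1}}\Xi_i]=-\kappa\,\mathbb E\big[f_i\,|\mathbf n_i\cdot\Gamma_{t_{i-1}}\Xi_i|\ \big|\ \mathcal H_{t_{i-1}}\big]\le-\frac{\kappa}{c_0}\sqrt{\frac2{\pi C}}.$$
Choose $\varepsilon$ small in terms of $\kappa,c_0,C$. Then $\mathbb E_i^{\mathbb Q}[\mathbf n_i\cdot\Delta_i]\le-2c_1<0$ for large $n$.

In the rest of this step, constants may depend on $\varepsilon$. Since $\beta$ and $\Gamma$ are bounded, (9) gives $\mathbb E_i^{\mathbb Q}e^{|\Delta_i|}\le c$. Also,
$$|\hat U_i|-|\hat U_{i-1}|\le\mathbf n_i\cdot\Delta_i+\frac{|\Delta_i|^2}{2|\hat U_{i-1}|}.$$
So the left side has conditional mean at most $-c_1$ when $|\hat U_{i-1}|$ exceeds a suitable constant. Its absolute value is always at most $|\Delta_i|$. A second-order expansion of the exponential now gives, for a small fixed $\theta>0$,
$$\mathbb E_i^{\mathbb Q}e^{\theta|\hat U_i|}\le(1-\theta c_1/2)\,e^{\theta|\hat U_{i-1}|}+c .$$
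Thus $\mathbb E_{\mathbb Q_n}e^{\theta|\hat U_i|}\le c$. It follows that $\max_i|U_{t_i}|\le n^{-1/2}\log^2n$ with $\mathbb Q_n$-probability tending to one.

Let $\|U\|_{\alpha,i}$ be the Hölder seminorm on $[t_{i-1},t_i]$, and take $p$ with $p(1/2-\alpha)>1$. The Burkholder–Davis–Gundy inequality, Kolmogorov's criterion and (9) give $\mathbb E_{\mathbb Q_n}\|U\|_{\alpha,i}^p\le cn^{-p(1/2-\alpha)}$. Since
$$\|U\|_\alpha\le2\max_i\|U\|_{\alpha,i}+2n^\alpha\max_i|U_{t_i}|,$$
we get $\mathbb Q_n(\|U\|_\alpha\le\eta)\to1$. Consequently
$$\mathbb Q_n(\operatorname{dist}(\sigma,v)\le\varepsilon)\to1.\tag{10}$$

*Step 3: the statistic.* By independence and convergence of Riemann sums, in $\mathbb Q_n$-probability,
$$\frac1n\sum_ih(v_i\xi_i)\to x,\qquad\frac1n\sum_i\log f_i\to\lambda\cdot x-\Lambda_{\rho_v}(\lambda).\tag{11}$$
Likewise $n^{-1}\sum_i(1+|\xi_i|)^2\le c$ with probability tending to one. From here on, $c$ does not depend on $\varepsilon$.

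Put $M=\|v\|_\infty+1$ and $r_i=|s_i-v_i|\wedge1$. Since $r_i=1$ when $s_i>M$,
$$|h(Z_i)-h(v_i\xi_i)|\le c\,(|Z_i-s_i\xi_i|\wedge1)1_{\{s_i\le M\}}+c\,r_i(1+|\xi_i|).$$
For $t\in[t_{i-1},t_i]$ we have
$$r_i\le(|\sigma_t-v_t|\wedge1)+|v_t-v_i|+(2M+2)(\omega_i\wedge1).$$
This is clear if $s_i\le2M+1$ or $\omega_i>1/2$. In the remaining case $\sigma_t>M$, so the first term equals one.

Since $d\mathbb Q_n/d\mathbb P\le(2c_0)^n/\mathbb P(A)$, negligible events have vanishing $\mathbb Q_n$-probability. By (10) and Assumption 2, $n^{-1}\sum_ir_i\le2\varepsilon$ with $\mathbb Q_n$-probability tending to one. Lemma 1, (11) and the Cauchy–Schwarz inequality then give $\mathbb Q_n(|V_n^h-x|\le c\sqrt\varepsilon)\to1$.

For $\varepsilon$ small enough, we therefore have with $\mathbb Q_n$-probability tending to one both $(\Pi,V_n^h)\in O$ and
$$\frac{d\mathbb Q_n}{d\mathbb P}\le\frac{(1+\kappa)^n}{\mathbb P(A)}\exp\{n(\lambda\cdot x-\Lambda_{\rho_v}(\lambda)+\kappa)\}.$$
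This proves the claimed bound up to an error $2\kappa$. Let $\kappa\to0$. ∎

**Proof of Theorem 1.** Let $h$ be admissible. The pair $(\Pi,V_n^h)$ takes values in a compact set, outside which $I$ is infinite. As $I$ is lower semicontinuous, it is good.

A point $(\rho,x)$ with $\rho\notin\mathcal S$ has a neighbourhood of probability zero. For any other point, and any $\lambda$ and $\delta>0$, Lemma 2 and Markov's inequality give a neighbourhood of probability at most
$$\exp\{-n(\lambda\cdot x-\Lambda_\rho(\lambda)-\delta)+o(n)\}.$$
Finite covers give the upper bound.

For the lower bound, let $\rho\in\mathcal S$ and $I_\rho(x)<\infty$. Let $\lambda_\delta$ maximize $\lambda\cdot x-\Lambda_\rho(\lambda)-\delta|\lambda|^2/2$. Comparison with $\lambda=0$ gives $\delta|\lambda_\delta|^2\le2I_\rho(x)$. Hence, as $\delta\to0$,
$$x_\delta:=\nabla\Lambda_\rho(\lambda_\delta)=x-\delta\lambda_\delta\to x,\qquad\lambda_\delta\cdot x_\delta-\Lambda_\rho(\lambda_\delta)\le I_\rho(x).$$
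Given an open set $O\ni(\rho,x)$, fix $\delta$ with $(\rho,x_\delta)\in O$. By Assumption 3, $\rho$ is a limit of measures $\rho_v$ with $v$ attainable. Apply Lemma 3 to these paths and $\lambda_\delta$. Continuity in $\rho$ gives $\liminf_nn^{-1}\log\mathbb P((\Pi,V_n^h)\in O)\ge-I_\rho(x)$. ∎

**Proof of Proposition 1.** Jensen's inequality and Hoeffding's lemma give $0\le\Theta(\lambda)\le\lambda^2/2$. So $\Theta^*(0)=0$ and $\Theta^*(x)\ge x^2/2$. Moreover, the supremum defining $\Theta^*(x)$ may be restricted to $\lambda$ of the same sign as $x$.

If $-2<x<1$, choose $s>0$ with $|x+e^{-s^2/2}|<1$. Then $\Theta^*(x)$ is at most the Cramér transform of $\cos(s\xi)$ at an interior point of its support, which is finite.

For $\lambda>0$ we have the Bessel expansion
$$e^{\lambda\cos y}=\mathsf I_0+2\sum_{j\ge1}\mathsf I_j\cos(jy),\qquad\mathsf I_j=\sum_{m\ge0}\frac{(\lambda/2)^{2m+j}}{m!\,(m+j)!}.$$
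Since $(m+j)!\ge m!\,j!$, we get $\mathsf I_j\le\mathsf I_0(\lambda/2)^j/j!$, strictly for $j=1$. With $q=e^{-s^2/2}$,
$$\mathbb Ee^{\lambda\cos(s\xi)}=\mathsf I_0+2\sum_{j\ge1}\mathsf I_jq^{j^2}\le\mathsf I_0e^{\lambda q},$$
with equality in the limit $q\to0$. Thus $\Theta(\lambda)=\log\mathsf I_0$, which gives the formula.

For $-\lambda$, the function of $q$ to be maximized is
$$\log\Big(\mathsf I_0+2\sum_{j\ge1}(-1)^j\mathsf I_jq^{j^2}\Big)+\lambda q.$$
At $q=0$ it has value $\log\mathsf I_0$ and derivative $\lambda-2\mathsf I_1/\mathsf I_0>0$. Hence $\Theta(-\lambda)>\Theta(\lambda)$.

For $0<x<1$, the point $-x$ is interior to the domain of $\Theta^*$, and $\Theta^*(-x)>0$. So the supremum defining it is attained at some $-\lambda<0$. This gives $\Theta^*(-x)<\lambda x-\Theta(\lambda)\le\Theta^*(x)$. ∎

**Proof of Theorem 2.** 1) By the definition of $\Theta$, we have $\Lambda_\Pi(\lambda)\le\lambda F(u)+\Theta(\lambda)$. Lemma 2 gives
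$$\mathbb Ee^{n\lambda\mathcal E_n(u)}\le e^{n\Theta(\lambda)+o(n)},\tag{12}$$
locally uniformly in $u>0$. Apply Markov's inequality and optimize over $\lambda$.

2) The target $F(u)=\int e^{-us^2}\Pi(ds)$ is continuous in $\Pi$. By the contraction principle, the rate function is
$$\min_{\rho\in\mathcal P(\Sigma)}\ \sup_\lambda\Big\{\lambda x-\int[\ell(s,\lambda)-\lambda e^{-us^2}]\,\rho(ds)\Big\}.$$
The expression in braces is continuous, affine in $\rho$ and concave in $\lambda$. As $\mathcal P(\Sigma)$ is compact and convex, Sion's minimax theorem lets us exchange the minimum and the supremum.

For $\Sigma=[0,\infty]$, rescaling $s$ gives $\Theta^*$. This convex function is continuous on $(-2,1)$ and minimal at $0$, which yields (3).

3) Only the upper bound needs proof. For each $\delta>0$, the moment condition makes $\{\max_i|Z_i|>e^{\delta n}\}$ negligible. Off this event, $\mathcal E_n$ is $ce^{\delta n}$-Lipschitz on the given interval. Its supremum is then within $o(1)$ of its maximum on a grid of at most $ce^{2\delta n}$ points, and the same holds for $-\mathcal E_n$. By (12) and a union bound, the upper limit is at most $2\delta-\lambda x+\Theta(\pm\lambda)$ for every $\lambda\ge0$. Let $\delta\to0$ and optimize. ∎

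**Proof of Theorem 3.** We use two facts from Dembo and Zeitouni (1998). LDPs with good rates for all finite projections give an LDP on the projective limit, whose rate is their supremum (Theorem 4.6.1). An LDP restricts to a measurable set of probability one if that set is closed or contains all points of finite rate (Lemma 4.1.5).

1) For each $k$, the function $h(z)=((1+|z|)^{-j})_{j\le k}$ is admissible with $P_\infty=\delta_0$. The functions $(1+z)^{-j}$, $j\ge0$, span a dense subspace of $\mathcal C([0,\infty])$. Their integrals embed $\mathcal P$ as a compact subset of $\mathbb R^{\mathbb N}$. The proof of Theorem 1 therefore gives the LDP for $(\Pi,m_n)$, with rate for $\rho\in\mathcal S$ equal to
$$\sup_{\psi\in\mathcal C([0,\infty])}\Big\{\int\psi\,dm-\int\log\Big(\int e^\psi dN_s\Big)\rho(ds)\Big\}.\tag{13}$$

By compactness and the properties of relative entropy, $\mathcal T(\rho,\cdot)$ is convex and lower semicontinuous. Disintegrating $\Upsilon$ and applying the Gibbs variational formula for each $s$ gives
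$$\sup_m\Big\{\int\psi\,dm-\mathcal T(\rho,m)\Big\}=\int\log\Big(\int e^\psi dN_s\Big)\rho(ds).$$
By Fenchel–Moreau duality, (13) equals $\mathcal T(\rho,m)$.

2) Suppose that no $\rho\in\mathcal S$ charges $\infty$. A finite rate then forces $m(\{\infty\})=0$, so the LDP in 1) restricts to $\mathcal P\times\mathcal P([0,\infty))$. Weak convergence on $[0,\infty)$ implies locally uniform convergence of cosine transforms. The contraction principle gives the LDP with rate $I^\infty$.

Conversely, suppose that $\rho\in\mathcal S$ has $\rho(\{\infty\})=p>0$, and that $V_n(\cdot)$ satisfies an LDP with a good rate $\tilde I$. For $u\in(0,1]$, Theorem 1 shows that the rate of $V_n(u)$ vanishes at
$$\Lambda'_\rho(0)=\int e^{-us^2}\rho(ds)\le1-p.$$
By contraction and uniqueness of rate functions, there is $\phi_u$ with $\tilde I(\phi_u)=0$ and $\phi_u(u)\le1-p$. Also $\phi_u(0)=1$, because $V_n(0)=1$. Letting $u\to0$ contradicts the equicontinuity of the compact set $\{\tilde I=0\}$. ∎

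**Proof of Theorem 4.** *Case (a).* For a fixed càdlàg path and $\delta>0$, the number of $i$ with $\omega_i>\delta$ is bounded in $n$. This gives Assumption 2.

If $\sigma$ is independent of $W$, let $\mathcal H_t$ be generated by the whole path of $\sigma$ and by $W$ up to time $t$. Take $U=B=W$ and $A=\{\operatorname{dist}(\sigma,v)\le\varepsilon\}$. Then every càdlàg path in the $\operatorname{dist}$-support of the law of $\sigma$ is attainable. Almost every path of $\sigma$ lies in that support.

*Assumption 3 and the support in (b) and (c).* Let $y$ be a $C^1$ path starting at $y_0$, strictly positive in case (c). Then $y=y_0+K*f$ for a bounded function $f$. Indeed, take $f=\dot y$ if $H=1/2$, and otherwise
$$f_t=\frac{\cos\pi H}{\pi}\int_0^t(t-r)^{-H-1/2}\,\dot y_r\,dr .$$
In case (b), let $l$ be a càdlàg path in the $\operatorname{dist}$-support of the law of $L$, and put $v=g(y,l)$. In case (c), put $L=l=0$ and $v=\sqrt y$. We show that $v$ is attainable.

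Let $\mathcal H_t$ be generated by the whole path of $L$ and by $(B,Y)$ up to time $t$. For small $\delta$, set
$$A=\{\operatorname{dist}(L,l)\le\delta\},\qquad \tau=\inf\{t:|Y_t-y_t|\ge\delta\}\wedge1,$$
$$U_t=\int_0^t\{b(Y_{r\wedge\tau})-f_r\}\,dr+\int_0^t\gamma(Y_{r\wedge\tau})\,dB_r .$$
The coefficients are bounded, and the ellipticity constant is uniform for small $\delta$. Since
$$|Y_{t\wedge\tau}-Y_{t'\wedge\tau}|\le2\delta+\|\dot y\|_\infty|t-t'|,$$
the oscillation condition on $\Gamma$ holds for small $\delta$ and $\eta$.

Fix $\alpha\in(1/2-H,1/2)$. For $0<t\le\tau$, integration by parts gives
$$Y_t-y_t=\int_0^tK(t-r)\,dU_r=K(t)U_t+\int_0^tK'(t-r)(U_r-U_t)\,dr .$$
The right side is bounded by $c\|U\|_\alpha$. If $c\eta<\delta$, then $\|U\|_\alpha\le\eta$ forces $\tau=1$ and $\sup|Y-y|<\delta$. On $A$ this implies $\operatorname{dist}(\sigma,v)\le\varepsilon$ once $\delta$ is small. So $v$ is attainable.

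Every path of $Y$ is a uniform limit of such paths $y$, and $L$ lies in its support almost surely. This proves Assumption 3.

By (10), whose proof uses only attainability, each $\rho_v$ belongs to $\mathcal S$. The paths $y$ approximate in measure every step function with values in the state space of $Y$, and $l$ is a uniform limit of step functions. Under the stated range condition, the measures $\rho_v$ are therefore dense in $\mathcal P(\Sigma)$, with $\Sigma=[0,\infty]$ in case (c). The inclusion $\mathcal S\subset\mathcal P(\Sigma)$ is immediate.

*Assumption 2 in (b).* Write $\operatorname{osc}_i$ for the oscillation on $[t_{i-1},t_i]$. We have $\omega_i\le\exp\{\operatorname{osc}_i\log(1+\sigma)\}-1$, and the array $(\operatorname{osc}_iL)$ is negligible by (5). It remains to treat each coordinate of $Y$.

We first show that
$$\sum_i\operatorname{osc}_i(K*f)\le cn^{1/2-H}\|f\|_{L^2},\qquad f\in L^2[0,1].\tag{14}$$
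On the $i$th interval, split the convolution integral at $t_{i-2}$, where $t_{-1}=0$. The earlier part has oscillation at most
$$\int_0^{t_{i-2}}\{K(t_{i-1}-r)-K(t_i-r)\}\,|f_r|\,dr.$$
These terms telescope to at most $K(1/n)\|f\|_{L^1}$. The later part is bounded by $cn^{-H}\|f\|_{L^2[t_{i-2},t_i]}$. Summing with the Cauchy–Schwarz inequality proves (14).

Let $R$ be a coordinate of $\int_0^tK(t-r)\gamma(Y_r)dB_r$. Since $\gamma$ is bounded, the exponential martingale inequality gives, for deterministic $\mathsf k$,
$$\mathbb P\Big(\Big|\int_0^1\mathsf k(r)\gamma(Y_r)\,dB_r\Big|>x\Big)\le c\exp\big\{-x^2/(c\|\mathsf k\|_{L^2}^2)\big\}.\tag{15}$$
Thus $R$ has sub-Gaussian increments of scale $|t-t'|^H$. The Garsia–Rodemich–Rumsey inequality gives $\mathbb P(\|R\|_{H/2}>x)\le ce^{-x^2/c}$. Outside a negligible event, all coordinates therefore satisfy $\|R\|_{H/2}\le n^{(1+H)/2}$. This has two consequences.

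First, the Cauchy–Schwarz and Gronwall inequalities give $\sup|Y|\le cn^{(1+H)/2}$. By (14), the oscillations of $K*b(Y)$ sum to at most $cn^{1-H/2}$.

Second, for an integer $q\ge2/H$, the process $R$ moves by at most $n^{-1/4}$ in time $n^{-q}$. Hence
$$\sum_i\operatorname{osc}_iR\le2n^{3/4}+\max\sum_i(R_{r_i}-R_{r_i'}),$$
where the maximum is over the at most $n^{2qn}$ choices of $r_i,r_i'\in[t_{i-1},t_i]\cap n^{-q}\mathbb Z$.

Each sum under the maximum is a coordinate of an integral as in (15). By (14) and duality, its kernel satisfies $\|\mathsf k\|_{L^2}\le cn^{1/2-H}$. So the maximum exceeds $\delta n$ with probability at most
$$cn^{2qn}\exp(-\delta^2n^{1+2H}/c),$$
and this event is negligible.

*Assumption 2 in (c).* A continuous solution of (4) with continuous coefficients of linear growth satisfies $\sup_t\mathbb E|Y_t|^p<\infty$ for all $p\ge2$ (Abi Jaber, Larsson and Pulido, 2019, Lemma 3.1).

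Fix an integer $j\ge6$. For $i\ge j$ put $t_*=t_{i-j}$ and $\bar w=j/n$. With $dS=b(Y)dt+\gamma(Y)dB$, write $1+Y_{t_*+w}=\Phi(w)+R_w$ for $0<w\le\bar w$, where
$$\Phi(w)=1+y_0+\int_0^{t_*}K(t_*+w-r)\,dS_r,\qquad R_w=\int_0^wK(w-x)\,dS_{t_*+x}.$$

For $H<1/2$ let
$$p_w(x)=\frac{\cos\pi H}{\pi}\,\frac{(w/x)^{H+1/2}}{x+w},\qquad x>0.$$
Euler's beta integral gives $\int_0^\infty p_w=1$ and $K(t+w)=\int_0^tp_w(x)K(t-x)\,dx$ for $t>0$. By the stochastic Fubini theorem,
$$\Phi(w)=\int_0^\infty p_w(x)\big(1+Y_{(t_*-x)^+}\big)\,dx\ge1.$$
Since $Y\ge0$, comparing $p_w$ with $p_{\bar w}$ yields
$$(w/\bar w)^{H+1/2}\le\Phi(w)/\Phi(\bar w)\le(\bar w/w)^{1/2-H}.\tag{16}$$
For $H=1/2$ we have $\Phi\equiv1+Y_{t_*}$, and (16) is trivial.

Fix $p>1/H$ and an event $A\in\mathcal F_{t_*}$ of positive probability. Use the norm $\|\zeta\|=\mathbb E[\,|\zeta/\Phi(\bar w)|^p\mid A]^{1/p}$. The constants below do not depend on $A$. Put
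$$\mathsf M=\sup_{0<w\le\bar w}(w/\bar w)^{1-2H}\|1+Y_{t_*+w}\|^2<\infty .$$
By linear growth and the Burkholder–Davis–Gundy and Minkowski inequalities, for deterministic $\mathsf k$,
$$\Big\|\int_0^{\bar w}\mathsf k(x)\,dS_{t_*+x}\Big\|^2\le c\,\mathsf M\int_0^{\bar w}\mathsf k(x)^2(\bar w/x)^{1-2H}dx.\tag{17}$$
In particular, $\|R_w\|^2\le c\,\mathsf M\bar w^{1-2H}w^{4H-1}$. Together with (16), this gives $\mathsf M\le2+c\,\mathsf M\bar w^{2H}$. So $\mathsf M\le4$ for large $n$.

For $w,w'\in[\bar w/2,\bar w]$, apply (17) to $\mathsf k(x)=K(w-x)-K(w'-x)$. On $x\ge\bar w/4$ the weight is at most $4$. On $x<\bar w/4$ we have $|\mathsf k(x)|\le c|w-w'|\bar w^{H-3/2}$. It follows that $\|R_w-R_{w'}\|\le c|w-w'|^H$. Kolmogorov's criterion then gives
$$\Big\|\sup_{\bar w/2\le w\le\bar w}|R_w|\Big\|\le c\bar w^H .$$

The $i$th interval corresponds to $w\in[(1-1/j)\bar w,\bar w]$. Suppose that $|R_w|\le\Phi(\bar w)/j$ there. By (16), $|(1+Y_t)/\Phi(\bar w)-1|\le3/j$ on this interval. Hence $|Y_t-Y_{t_{i-1}}|\le(12/j)(1+Y_{t_{i-1}})$, and so $\omega_i\le\sqrt{12/j}$. As $A$ was arbitrary,
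$$\mathbb P\big(\omega_i>\sqrt{12/j}\ \big|\ \mathcal F_{t_{i-j}}\big)\le c(j)\,n^{-pH}.$$
Apply (5) along each of the $j$ residue classes of $i$, and let $\theta\to\infty$ after $n\to\infty$. The array $(1_{\{\omega_i>\sqrt{12/j}\}})$ is then negligible. Since $j$ is arbitrary, Assumption 2 holds. ∎
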